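\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\xP{{\mathbb P}}
\def\hS{\widehat S_s}
\def\hs{\widehat\sigma}
\def\hg{\widehat g}
\def\br{\overline r}
\def\ur{\underline r}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title[]{Instrumental variables confidence sets beyond square-root sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\emph{Keywords}: Instrumental variables, sparsity, many endogenous regressors, sensitivities, robust confidence sets, lower bounds.}

\begin{abstract}
We study identification-robust confidence sets in a linear model with $K$ possibly endogenous regressors, $L$ instruments and at most $s$ non-zero coefficients. The bounds of Gautier and Tsybakov contain a factor $(1-r/\kappa_1)_+^{-1}$, where $r$ is of order $\sqrt{\log(L)/n}$ and $\kappa_1$ is an $\ell_1$ sensitivity. This factor makes their confidence sets infinite once $s$ exceeds $\sqrt{n/\log L}$ in order. For sub-Gaussian regressors and instruments and $\log K\asymp\log L$, we show that it can be replaced by a multiple of $1+r/\kappa_1$, provided that $r^2\lesssim\kappa_1\kappa_X$, where $\kappa_X$ is the sensitivity for the prediction norm. Lower bounds for all robust confidence sets show that this condition and this factor are optimal up to constants. When the coordinate-wise sensitivities are bounded away from zero, the largest sparsity for which bounded confidence sets can be guaranteed is of order $(n/\log L)^{2/3}$, and we find the optimal $\ell_p$ diameter for every $p$. Confidence boxes of this size are computed by convex programs, whose number is polynomial in the previously known range and subexponential in $s$ beyond it. Coverage requires no additional assumption.
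\end{abstract}
\maketitle

\section{Introduction}\label{s1}
This article is about the linear structural equation
\begin{equation}\label{model}
y_i=x_i^T\beta+u_i,\qquad \E[z_iu_i]=0,\qquad i=1,\dots,n.
\end{equation}
The observations $(y_i,x_i^T,z_i^T)$ are independent and their distributions may differ. Any of the $K$ regressors in $x_i$ can be endogenous, and $z_i$ contains $L$ instruments. Both $K$ and $L$ can exceed $n$, and $\beta$ has at most $s$ non-zero coordinates. The goal is a confidence set whose level is guaranteed whatever the strength of the instruments. Such a set has to be unbounded for some samples (Gleser and Hwang (1987), Dufour (1997)). We ask when it can be bounded with high probability, and how small it can then be.

The main result of Gautier and Tsybakov (2018, Theorem 6.5 and Corollary 6.6) states that, with probability at least $1-\alpha$, their {\em STIV} estimator satisfies
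\begin{equation}\label{GT}
|(\widehat\beta-\beta)_{J_0}|_p\le\frac{2\hs r}{\kappa_{p,J_0}}\left(1-\frac r{\kappa_1}\right)_+^{-1}
\end{equation}
for all $p\in[1,\infty]$ and all sets of indices $J_0$. Here the regressors are normalized, $\hs$ is an estimated noise level, and $r$ is of order $\sqrt{\log(L)/n}$. The sensitivities $\kappa$ measure the strength of the instruments. The bound is infinite unless $r<\kappa_1$. The version of $\kappa_1$ used in their Corollary 6.6 never exceeds $1/(2s)$. Thus, for $s\ge1/(2r)$, the resulting confidence set is uninformative, however strong the instruments are.

This restriction has persisted. Gautier and Tsybakov (2018, Theorem 8.3) relax it when few regressors are endogenous, but recover the same factor when no regressor is known to be exogenous. Belloni, Hansen and Newey (2022, Theorem 2 and Corollary 2) require $r\lesssim\kappa_1$ and verify it when $s^2\log(KL)=o(n)$. Like Belloni, Chernozhukov, Chetverikov et al.\ (2018), they control the sampling error of the matrix of cross-moments entry by entry. Gautier, Rose and Tsybakov (2018) and Gautier and Rose (2022) introduce the smaller self-normalized ({\em SNIV}) confidence set. They establish its coverage and approximate it by a hierarchy of semidefinite programs. We are not aware of a bound on its size when $r>\kappa_1$, nor of a result that says what condition on the sensitivities is necessary.

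We show that the right condition is $r^2\lesssim\kappa_1\kappa_X$, where $\kappa_X\ge\kappa_1$ is the sensitivity for the prediction norm. Typically $\kappa_X$ is larger than $\kappa_1$ by a factor $\sqrt s$. Under this condition the size of the {\em SNIV} set obeys a bound of the form \eqref{GT}, with population sensitivities and with a multiple of $1+r/\kappa_1$ as the last factor. No robust confidence set can improve on the condition or on the factor. The {\em SNIV} set and its coverage are due to the authors cited above. Our contributions are the bound on its size, the lower bounds, and an algorithm.

The proofs use several known devices. Maurey's empirical method (see Pisier (1981)) was applied to restricted eigenvalues by Rudelson and Zhou (2013) and Oliveira (2016). We also use a perceptron argument for covering numbers, as in Zhang (2002). The new step is to build a net of sparse vectors from their images under the population matrix of cross-moments. The logarithm of its cardinality is then governed by $(r/\kappa_1)^2$ instead of $s$. The lower bounds use a Gaussian mixture over sparse perturbations of a covariance matrix, as in Cai and Guo (2017). Here the perturbation is chosen to bring the model close to a failure of identification.

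\section{Basic Definitions and Notation}\label{s2}
We write $\E_n$ for sample means. For instance, $\E_n[ZX^T]=n^{-1}\sum_iz_ix_i^T$, and $\E[ZX^T]$ is the expectation of this matrix. The $\ell_p$ norm is $|\cdot|_p$, the canonical basis vectors are $e_k$, and $J(b)$ is the support of $b$. A vector is $s$-sparse if $|J(b)|\le s$. We assume that $K\ge3$ and $1\le s\le K$. The set of $s$-sparse vectors satisfying \eqref{model} is $\mathcal B_s$. Set
$$\Psi=\E[ZX^T],\qquad\Psi_n=\E_n[ZX^T],\qquad W=\Psi_n-\Psi,$$
$$|\Delta|_X=\E[(X^T\Delta)^2]^{1/2},\qquad|w|_Z=\E[(Z^Tw)^2]^{1/2}.$$
Units are such that $0<\E[X_k^2]\le1$ and $\E[Z_l^2]\le1$ for all $k$ and $l$. For $b,\Delta\in\R^K$, let
$$\hg(b)=\E_n[Z(Y-X^Tb)],\qquad\widehat Q_l(b)=\E_n[Z_l^2(Y-X^Tb)^2],$$
$$\hs(b)=\max_l\widehat Q_l(b)^{1/2},\qquad N(\Delta)=\max_l\E_n[Z_l^2(X^T\Delta)^2]^{1/2}.$$
The function $N$ is a seminorm, and
\begin{equation}\label{lip}
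\hg(b)-\hg(b')=\Psi_n(b'-b),\qquad|\hs(b)-\hs(b')|\le N(b'-b).
\end{equation}
The letters $C,C_0,C_1,\dots$ denote constants larger than 1 that depend only on the constant $\nu$ of Assumption \ref{aSG} below. The value of $C$ can change from line to line.

\section{The Self-Normalized Confidence Set}\label{s3}
Fix a non-random $r\in(0,1]$.
\begin{definition}
The {\em SNIV} set of Gautier, Rose and Tsybakov (2018) is
$$\hS=\left\{b\in\R^K:\ |J(b)|\le s,\ \ |\hg_l(b)|\le r\,\widehat Q_l(b)^{1/2}\ \text{ for }l=1,\dots,L\right\}.$$
We denote by $\widehat\beta$ any minimizer of $\hs(\cdot)$ on $\hS$, with $\widehat\beta=0$ if there is none.
\end{definition}
This set does not depend on the scale of the instruments and is equivariant to the scale of the regressors. Our choice of units is therefore harmless for its analysis.

\begin{assumption}\label{aCov}
For every $\beta\in\mathcal B_s$, $\xP(\beta\in\hS)\ge1-\alpha$.
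\end{assumption}
The values of $r$ in Scenarios 2, 3 and 5 of Gautier and Tsybakov (2018) are designed to guarantee exactly this property. Their Scenario 4 guarantees it asymptotically. For example, if the variables $z_{li}u_i$ are symmetric, the inequality of Efron (1969) and a union bound allow $r=\sqrt{2\log(2L/\alpha)/n}$.

The proof of \eqref{GT} is deterministic once $\beta\in\hS$. Consequently, for the same $r$, the set $\hS$ is contained in all the confidence sets of Corollary 6.6 of Gautier and Tsybakov (2018). This holds whether or not the assumptions below are satisfied.

\section{Summary of the Main Results}\label{s4}
Suppose for this summary that $\log K\asymp\log L$. In Section \ref{s5} we compare $\Psi_n$ and $\Psi$ on sparse vectors without assuming $r\lesssim\kappa_1$. In Section \ref{s6} we deduce that, if $r^2\lesssim\kappa_1\kappa_X$, then with high probability
$$\sup_{b\in\hS}|(\widehat\beta-b)_{J_0}|_p\lesssim\frac{\hs(\widehat\beta)\,r}{\kappa_{p,J_0}}\left(1+\frac r{\kappa_1}\right).$$

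Section \ref{s7} contains rates and lower bounds. Consider Gaussian designs whose coordinate-wise sensitivities are at least $\mu$, with error variance $\sigma^2$, $K\ge s^3$ and $L>K$. The smallest $\ell_p$ diameter that a robust confidence set can guarantee on this class has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}\hline
Sparsity&Optimal diameter&Bound \eqref{GT}\\\hline
$s\lesssim\mu/r$&$\sigma s^{1/p}r/\mu$&same order\\
$\mu/r\ll s\lesssim(\mu/r)^{4/3}$&$\sigma s^{1+1/p}r^2/\mu^2$&$\infty$\\
$s\gg(\mu/r)^{4/3}$&$\infty$&$\infty$\\\hline
\end{tabular}
\end{center}

Section \ref{s8} gives an algorithm that returns boxes of this size. It also shows that any procedure that returns bounded boxes in the second row solves a sparse principal component detection problem, for which no polynomial-time method is believed to exist. The proofs are collected in the appendix.

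\section{Sensitivity Characteristics}\label{s5}
For an integer $m\ge1$ and $a\in\R^L$, define the norm
$$\|a\|_{[m]}=\max\left\{w^Ta:\ |w|_1\le1,\ |w|_Z\le m^{-1/2}\right\}.$$
For $m=1$ it is $|a|_\infty$. For orthonormal instruments it is, up to a factor 2, the root mean square of the $m$ largest values among the $|a_l|$. Given a seminorm $\ell$ on $\R^K$, set
$$\kappa_\ell^{[m]}=\inf\left\{\|\Psi\Delta\|_{[m]}:\ \Delta\text{ is $4s$-sparse},\ \ell(\Delta)=1\right\},\qquad\kappa_\ell=\kappa_\ell^{[1]}.$$
We use the subscripts $p$, $(p,J_0)$ and $X$ when $\ell(\Delta)$ is $|\Delta|_p$, $|\Delta_{J_0}|_p$ and $|\Delta|_X$ respectively.

\begin{proposition}\label{pSens}
For every seminorm $\ell$ and every $m\ge1$:
\begin{itemize}
\item[(i)] $m^{-1/2}|a|_\infty\le\|a\|_{[m]}\le|a|_\infty$, and hence $m^{-1/2}\kappa_\ell\le\kappa_\ell^{[m]}\le\kappa_\ell$;
\item[(ii)] $\kappa_1\le\kappa_X\le1$;
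\item[(iii)] $\kappa_\ell\ge\min_{|J|\le s}\inf\{|\Psi\Delta|_\infty:\ |\Delta_{J^c}|_1\le3|\Delta_J|_1,\ \ell(\Delta)=1\}$.
\end{itemize}
\end{proposition}
The right-hand side of (iii) is the population version of the sensitivity of Gautier and Tsybakov (2018), with tuning parameter $c=1/2$, minimized over the supports. Any lower bound on that quantity can thus be used below.

Fix $\gamma\in(0,1/3)$ and set
$$\br=\max\left(r,\sqrt{\log(KL/\gamma)/n}\right).$$
Let $\|V\|_{\psi_2}=\inf\{t>0:\E[\exp(V^2/t^2)]\le2\}$.
\begin{assumption}\label{aSG}
We have $s\log^2(nKL/\gamma)\le n$. For some $\nu\ge1$ and all $i$, $w$ and $\Delta$,
$$\|z_i^Tw\|_{\psi_2}\le\nu|w|_Z,\qquad\|x_i^T\Delta\|_{\psi_2}\le\nu|\Delta|_X.$$
\end{assumption}
This assumption is used for the size of the confidence sets, and never for their coverage. It does not involve the errors. It does not restrict the correlations among the variables, and it does not require a sparse first stage. Centered i.i.d.\ Gaussian designs satisfy the two inequalities with $\nu=2$.

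\begin{theorem}\label{tTransfer}
There exists $C_0$ with the following property. Let Assumption \ref{aSG} hold and let $m$ be an integer such that $(8C_0\br/\kappa_1)^2\le m\le\br^{-2}$. Then, with probability at least $1-\gamma$, every $2s$-sparse $\Delta$ satisfies
\begin{equation}\label{transfer}
\|\Psi\Delta\|_{[m]}\le2\max\left(|\Psi_n\Delta|_\infty,\ C_0\br|\Delta|_X\right).
\end{equation}
\end{theorem}
The usual argument bounds $|W\Delta|_\infty$ by $C\br|\Delta|_1\le C(\br/\kappa_1)|\Psi\Delta|_\infty$, which gives nothing when $\br>\kappa_1$. In that range, a well chosen $\Delta$ can indeed make the sampling error cancel a given moment. Theorem \ref{tTransfer} says, roughly, that it cannot do so for more than $(\br/\kappa_1)^2$ moments at once.

\section{Confidence Sets}\label{s6}
The following theorem is our main result.
\begin{theorem}\label{tMain}
There exists $C_2$ with the following property. Let Assumption \ref{aSG} hold and suppose that
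\begin{equation}\label{cond}
4C_2^2\,\br^2\le\kappa_1\kappa_X.
\end{equation}
Then, with probability at least $1-2\gamma$, for all $b,b'\in\hS$ and all seminorms $\ell$,
\begin{equation}\label{main}
\ell(b-b')\le\frac{8r\,\hs(b)}{\kappa_\ell}\left(1+\frac{C_2\br}{\kappa_1}\right).
\end{equation}
If Assumption \ref{aCov} also holds, then for every $\beta\in\mathcal B_s$, with probability at least $1-\alpha-2\gamma$, we have $\hs(\widehat\beta)\le\hs(\beta)$ and
\begin{equation}\label{main2}
|(\widehat\beta-\beta)_{J_0}|_p\le\frac{8r\,\hs(\widehat\beta)}{\kappa_{p,J_0}}\left(1+\frac{C_2\br}{\kappa_1}\right)\quad\forall p\in[1,\infty],\ \forall J_0\subseteq\{1,\dots,K\}.
\end{equation}
\end{theorem}
Since $\kappa_X\ge\kappa_1$, condition \eqref{cond} holds whenever $2C_2\br\le\kappa_1$. The last factor in \eqref{main2} is then at most $3/2$, and we recover the order of \eqref{GT}. The range $\kappa_1\lesssim\br\lesssim\sqrt{\kappa_1\kappa_X}$ is new. The population sensitivities and $\nu$ appear only in the bound. They are not needed to construct $\hS$ or $\widehat\beta$.

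Theorem \ref{tMain} is a consequence of the next result, which is sharper when each direction is identified by many instruments.
\begin{theorem}\label{tGen}
Let Assumption \ref{aSG} hold and let $m\ge1$ be an integer such that
\begin{equation}\label{condm}
C_2\br\le\min\left(\sqrt m\,\kappa_1,\ \kappa_X^{[m]},\ m^{-1/2}\right).
\end{equation}
Then, with probability at least $1-2\gamma$, we have $\ell(b-b')\le8r\,\hs(b)/\kappa_\ell^{[m]}$ for all $b,b'\in\hS$ and all seminorms $\ell$.
\end{theorem}

\noindent{\bf Example 1. Sparse singular values.} Suppose that $|\cdot|_X\le|\cdot|_2$ and $|\cdot|_Z\le|\cdot|_2$. In the spirit of Belloni, Hansen and Newey (2022), suppose also that for each $4s$-sparse $\Delta$ there is a set $M$ of at most $4s$ rows with $|(\Psi\Delta)_M|_2\ge\mu|\Delta|_2$, where $0<\mu\le1$. Take $m=4s$. Choosing $w$ proportional to $(\Psi\Delta)_M$ gives $\kappa_X^{[m]}\ge\kappa_2^{[m]}\ge\mu/\sqrt m$ and $\kappa_1\ge\mu/m$. Thus \eqref{condm} holds as soon as $4C_2^2s\br^2\le\mu^2$, and the bound is $|b-b'|_2\le16\sqrt s\,r\,\hs(b)/\mu$. For such designs $s$ can be nearly linear in $n$. The next section shows that this is not so in general.

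\section{Rates of Convergence and Lower Bounds}\label{s7}
\subsection{Rates}
\begin{assumption}\label{aMu}
We have $|\cdot|_X\le|\cdot|_2$. For some $\mu>0$, we have $|\Psi\Delta|_\infty\ge\mu|\Delta|_\infty$ whenever $|\Delta|_1\le8s|\Delta|_\infty$.
\end{assumption}
The second condition says that the population versions of the coordinate-wise sensitivities $\kappa_k^*(s)$ of Gautier and Tsybakov (2018), with $c=3/4$, are at least $\mu$. The assumption implies $\mu\le1$, $\kappa_p\ge\mu(4s)^{-1/p}$ and $\kappa_X\ge\mu/\sqrt{4s}$. Substituting these bounds in Theorem \ref{tMain} gives the following.

\begin{corollary}\label{cRate}
Let Assumptions \ref{aCov}, \ref{aSG} and \ref{aMu} hold, and suppose that $32C_2^2s^{3/2}\br^2\le\mu^2$. For every $\beta\in\mathcal B_s$, with probability at least $1-\alpha-2\gamma$, the set $\hS$ contains $\beta$ and
\begin{equation}\label{rate}
\sup_{b\in\hS}|b-\beta|_p\le C\,\hs(\beta)\,s^{1/p}\,\frac r\mu\left(1+\frac{s\br}\mu\right)\quad\forall p\in[1,\infty].
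\end{equation}
\end{corollary}
If $\|u_i\|_{\psi_2}\le\nu\sigma$ for all $i$, then $\hs(\beta)\le C\sigma$ with probability at least $1-\gamma$ (see Lemma \ref{lN}).

\subsection{Lower Bounds}
By a {\em Gaussian law} we mean that the observations are i.i.d., centered and Gaussian, with a non-singular covariance matrix. Call a random set $\widehat C$ {\em robust} if $\xP(\beta\in\widehat C)\ge1-\alpha$ for every Gaussian law and every $\beta\in\mathcal B_s$. This is a weak requirement. Under a Gaussian law $u_i$ is symmetric and independent of $z_i$, so that $\hS$ with $r=\sqrt{2\log(2L/\alpha)/n}$ is robust.

\begin{theorem}\label{tLower}
Let $s\ge2$, $K\ge2s$, $L\ge K+1$, $\sigma>0$ and $\eta\in(0,1)$. Set
$$\ur^2=\frac{\log(1+\eta^2K/s^2)}{24n}.$$
In each of the following cases, there is a Gaussian law with $\mathcal B_s=\{0\}$ and $\E[u_i^2]=\sigma^2$ under which the conclusions hold for every robust $\widehat C$.
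\begin{itemize}
\item[(i)] Let $0<k_1\le1/(20s)$ and $k_1\le k_2\le\sqrt s\,k_1$. The law satisfies $\kappa_1\ge k_1$ and $\kappa_X\ge\kappa_2\ge k_2$. With probability at least $1-2\alpha-\eta$, the $\ell_2$ diameter of $\widehat C$ is at least
$$\frac{\sigma\ur^2}{38\,k_1k_2}.$$
If $\ur^2\ge75k_1k_2$, then $\widehat C$ is unbounded with probability at least $1-\alpha-\eta$.
\item[(ii)] Let $0<\mu\le1/8$. The law satisfies Assumption \ref{aMu}. With probability at least $1-2\alpha-\eta$, for every $p\in[1,\infty]$, the $\ell_p$ diameter of $\widehat C$ is at least
$$\frac{\sigma s^{1/p}}{21}\,\frac\ur\mu\left(1+\frac{s\ur}\mu\right).$$
If $s^{3/2}\ur^2\ge21\mu^2$, then $\widehat C$ is unbounded with probability at least $1-\alpha-\eta$.
\end{itemize}
\end{theorem}
Fix $\alpha$, $\gamma$ and $\eta$, and suppose that $K\ge s^3$ and $\log L\asymp\log K$. Then $r$, $\br$ and $\ur$ are all of order $\sqrt{\log(L)/n}$. Part (i) shows that \eqref{cond} cannot be weakened by more than a constant, and that \eqref{main} has the right order for the $\ell_2$ loss when $r\ge k_1$. Part (ii) matches \eqref{rate} for all $p$. In particular, in the range of sample sizes of Assumption \ref{aSG}, bounded robust confidence sets can be guaranteed under Assumption \ref{aMu} if and only if
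$$s\lesssim\left(\frac{n\mu^2}{\log L}\right)^{2/3}.$$
These lower bounds concern confidence sets that remain valid for arbitrarily weak instruments. They make no claim about point estimation when $\mu$ is known. We also leave open the exact threshold when $K$ is of order $s^2$ or smaller.

\medskip
\noindent{\bf Example 2. Many instruments for contrasts and one for the level.} In the law of part (ii), there is a block of about $s/2$ regressors, for instance prices. Each deviation from the mean of the block has its own instrument, while a single instrument moves the mean. Every other regressor has its own instrument. All coordinate-wise sensitivities are of order $\mu$, and the model is identified even without sparsity. Beyond the threshold, however, the data cannot rule out a nearby law under which a sparse combination of the regressors is almost uncorrelated with every instrument.

\section{Computational Aspects}\label{s8}
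\subsection{Confidence Boxes by Convex Programming}
The set $\hS$ is not convex. We enclose it in a union of cubes, whose radius is halved at each round. Fix an integer $1\le m\le s$ and a slack $\tau\ge0$. As in the lazy algorithm of Koiran and Zouzias (2011), we bound $N$ on $s$-sparse vectors by enumerating smaller supports:
$$\Gamma=\lceil s/m\rceil\max\left\{N(\delta):\ \delta\in\{-1,0,1\}^K,\ |J(\delta)|\le m\right\}.$$
For a cube $Q=\{b:|b-a|_\infty\le\rho\}$, let $\overline a_k={\rm sign}(a_k)(|a_k|-\rho)_+$ and
$$\Lambda(Q)=r\,\hs(\overline a)+2r\Gamma\rho+\tau,$$
$$P(Q)=\left\{b:\ |b-\overline a|_\infty\le2\rho,\ \ |b-\overline a|_1\le2s\rho,\ \ |\hg(b)|_\infty\le\Lambda(Q)\right\}.$$
We call $Q$ {\em active} if $\overline a$ is $s$-sparse and the polytope $P(Q)$ is not empty.

Set $p_0=1+1/\log K$. To {\em refine} an active cube, apply the following recursion to $P=P(Q)$. If $P$ is empty, stop. Otherwise, compute the minimizer $b^P$ of $|b-\overline a|_{p_0}^2$ on $P$ and output the cube with center $b^P$ and radius $\rho/2$. Then apply the recursion to each of the $2K$ polytopes $P\cap\{\pm(b_k-b_k^P)\ge\rho/2\}$.

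Let $\tau_0=|\hg(0)|_\infty+r\,\hs(0)$ and $B=\tau_0/r$. If $B=0$, we report $\R^K$. A {\em run} starts from the cube $[-B,B]^K$. In each round it discards the inactive cubes and refines the others. The algorithm has two stages.
\begin{enumerate}
\item Perform a run with $\tau=\tau_0$ until all the active cubes lie in $(-B,B)^K$. In the meantime, report $\R^K$.
\item Perform a run with $\tau=0$. At each round, report the smallest box that contains the active cubes.
\end{enumerate}
The algorithm can be interrupted at any time. The first stage removes the need for a prior bound on $\beta$. By a {\em step} we mean the solution of one of the above convex programs or one evaluation of $N$.

\begin{theorem}\label{tAlg}
\begin{itemize}
\item[(i)] For every sample and every $m$, each reported set contains $\hS$.
\item[(ii)] There exist $C_3$ and $C$ with the following property. Let Assumptions \ref{aSG} and \ref{aMu} hold, with $Cs^{3/2}\br^2\le\mu^2$, and take $m=\lceil(C_3s\br/\mu)^2\rceil$. With probability at least $1-3\gamma$, if $B>0$, $\beta\in\hS$ and $\hs(\beta)>0$, then the algorithm reports a box with sides at most
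$$C\,\hs(\beta)\,\frac r\mu\left(1+\frac{s\br}\mu\right)$$
within $\exp(CmH\log^2K)$ steps, where $H=\log\left(2+s+\hs(0)/(r^2\hs(\beta))\right)$. If $m=1$, then $CKH$ steps suffice.
\end{itemize}
\end{theorem}
The $s$-sparse points of this box form a confidence set with the $\ell_p$ diameters of \eqref{rate}. One need not know $\mu$: by (i), one can run $m=1,\dots,s$ in parallel and intersect the results. Under the condition of (ii), $m$ is at most of order $\sqrt s$. The exponent is thus at most $\sqrt s$ up to logarithms, whereas it is $s$ for an enumeration of the supports.

\subsection{A Computational Obstruction}
The next proposition adapts the reduction of Gao, Ma and Zhou (2017) from sparse principal components to sparse canonical correlations. Let $L=K$, $0<\mu<1$ and $\lambda=2\mu/(1-\mu)$. Let $\xP_\mu$ be the Gaussian law with $\E[XX^T]=\E[ZZ^T]=I$, $\Psi=\mu I$, and $y_i$ standard normal and independent of $(x_i,z_i)$.

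\begin{proposition}\label{pHard}
Suppose that a procedure returns the endpoints of a robust confidence box, and that this box is bounded with probability at least $1-\alpha'$ under $\xP_\mu$. Then one call to the procedure and $O(nK)$ further operations yield a test, based on $n$ observations, of $\mathcal N(0,I)$ against all the laws $\mathcal N(0,I+\lambda\vartheta\vartheta^T)$ with $\vartheta$ an $s$-sparse unit vector. Its two error probabilities are at most $\alpha'$ and $\alpha$.
\end{proposition}
For bounded $\lambda$ and large $K$, this testing problem is believed to be hard when $s\gg\lambda\sqrt n$. See Berthet and Rigollet (2013) and Brennan and Bresler (2019) for reductions from the planted clique problem. The low-degree analysis of Ding, Kunisky, Wein and Bandeira (2019) predicts a running time $\exp(s^2/(n\lambda^2))$, up to logarithms in the exponent. This agrees with the value of $m$ in Theorem \ref{tAlg}. These hardness statements rest on conjectures, and none of our results depends on them.

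\section{Appendix}\label{s9}
\subsection{Deviation Inequalities}
Assumption \ref{aSG} is in force in this subsection. A product of two sub-Gaussian variables is sub-exponential. Bernstein's inequality (Vershynin (2018), Lemma 2.7.7 and Theorem 2.8.1) therefore gives, for non-random $w$, $\Delta$ and $t>0$,
\begin{equation}\label{bern}
\xP\left(|w^TW\Delta|>C|w|_Z|\Delta|_X\left(\sqrt{t/n}+t/n\right)\right)\le2e^{-t}.
\end{equation}

\begin{lemma}\label{lCore}
Let $1\le m\le\br^{-2}$ be an integer and let $R>0$. Let $T\subseteq\R^K$ be a non-random set such that, for all $\Delta,\Delta'\in T$:
\begin{itemize}
\item[(a)] $\|\Psi\Delta\|_{[m]}\le1$ and $|\Delta|_X\le R$;
\item[(b)] if $|\Psi(\Delta-\Delta')|_\infty\le4$, then $|\Delta-\Delta'|_1\le R\sqrt m$.
\end{itemize}
Then, with probability at least $1-\gamma$, $\|W\Delta\|_{[m]}\le C_0\br R$ for all $\Delta\in T$.
\end{lemma}
\noindent{\bf Proof.} Let $\mathcal V_d=\{v\in\mathbb Z^d:|v|_1\le m\}$. This set has at most $(2d+1)^m$ elements.

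{\em Step 1: a net for $T$.} Let $A=\E[ZZ^T]^{1/2}$, so that $|Aw|_2=|w|_Z$ and $|Ae_l|_2\le1$. Suppose that $\|a\|_{[m]}\le1$. Then $w^Ta\le|w|_1+\sqrt m|w|_Z$ for all $w$. The right-hand side is the support function of the compact convex set $\{a'+Ah:|a'|_\infty\le1,\ |h|_2^2\le m\}$. Hence $a=a'+Ah$ for some such $a'$ and $h$.

As long as $|e_l^TAh|>1$ for some $l$, replace $h$ by $h-{\rm sign}(e_l^TAh)Ae_l$. Each replacement decreases $|h|_2^2$ by $2|e_l^TAh|-|Ae_l|_2^2>1$, so there are at most $m$ of them. In total we have subtracted $Av$ from $h$, for some $v\in\mathcal V_L$. It follows that $|a-A^2v|_\infty\le2$.

For each $v\in\mathcal V_L$, choose $\Delta_v\in T$ with $|\Psi\Delta_v-A^2v|_\infty\le2$, if there is one. These points are non-random. By (a) and (b), every $\Delta\in T$ can be written as
\begin{equation}\label{net}
\Delta=\Delta_v+\delta,\qquad|\delta|_1\le R\sqrt m,\qquad|\delta|_X\le2R.
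\end{equation}

{\em Step 2: a union bound.} Apply \eqref{bern} to all $w\in\mathcal V_L$ and all $\Delta$ that belong to $\mathcal V_K$ or are one of the $\Delta_v$. We can take $t=Cm\log(KL/\gamma)\le Cmn\br^2$. Since $m\br^2\le1$, with probability at least $1-\gamma$ all these pairs satisfy
\begin{equation}\label{finite}
|w^TW\Delta|\le C\sqrt m\,\br\,|w|_Z|\Delta|_X.
\end{equation}
By homogeneity, the same holds for their scalar multiples. Fix a sample in this event.

{\em Step 3: Maurey's method.} Let $|w|_1\le1$ and $|w|_Z\le m^{-1/2}$. Let $\widetilde w$ be the average of $m$ independent vectors, each equal to ${\rm sign}(w_l)e_l$ with probability $|w_l|$, $l=1,\dots,L$, and to 0 with the remaining probability. Denote by $\E'$ the expectation over this auxiliary randomness. Then
$$m\widetilde w\in\mathcal V_L,\qquad\E'[\widetilde w]=w,\qquad\E'|\widetilde w|_Z^2\le|w|_Z^2+1/m\le2/m.$$
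For $\delta$ as in \eqref{net}, apply the same construction independently to $\delta/(R\sqrt m)$ and multiply the result by $R\sqrt m$. This gives a multiple $\widetilde\delta$ of an element of $\mathcal V_K$, with $\E'[\widetilde\delta]=\delta$ and $\E'|\widetilde\delta|_X^2\le|\delta|_X^2+R^2\le5R^2$. By independence and \eqref{finite},
\begin{align*}
|w^TW\Delta|=\left|\E'[\widetilde w^TW(\Delta_v+\widetilde\delta)]\right|
&\le C\sqrt m\,\br\ \E'|\widetilde w|_Z\left(|\Delta_v|_X+\E'|\widetilde\delta|_X\right)\\
&\le C\sqrt2(1+\sqrt5)\,\br R.
\end{align*}
It remains to take the maximum over $w$.\hfill$\square$

\begin{lemma}\label{lN}
With probability at least $1-\gamma$, $N(\Delta)\le C_1|\Delta|_X$ for all $2s$-sparse $\Delta$. Likewise, if $\|u_i\|_{\psi_2}\le\nu\sigma$ for all $i$, then $\hs(\beta)\le C_1\sigma$ with probability at least $1-\gamma$.
\end{lemma}
\noindent{\bf Proof.} Let $z_*^2=\nu^2\log(4nL/\gamma)$. With probability at least $1-\gamma/2$, $|z_{li}|\le z_*$ for all $l$ and $i$. Fix $l$ and $\Delta$ with $|\Delta|_X=1$. Set $\zeta_i=z_{li}^2(x_i^T\Delta)^2{\bf 1}\{|z_{li}|\le z_*\}$ and $\lambda=1/(2\nu^2z_*^2)$. The inequality $e^x\le1+xe^x$ and the Cauchy--Schwarz inequality give
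$$\E[e^{\lambda\zeta_i}]\le1+\lambda\,\E[z_{li}^4(x_i^T\Delta)^4]^{1/2}\,\E[e^{(x_i^T\Delta)^2/\nu^2}]^{1/2}\le e^{C\lambda}.$$
Hence $n^{-1}\sum_i\zeta_i\le C+t/(\lambda n)$ with probability at least $1-e^{-t}$.

For each support of size $\min(2s,K)$, take a $1/2$-net of the unit sphere of $|\cdot|_X$ with at most $5^{2s}$ points. Directions with $|\Delta|_X=0$ can be ignored, since $N$ almost surely vanishes on them. Apply a union bound over $l$ and these nets with $t=\log(2L(5K)^{2s}/\gamma)$. By Assumption \ref{aSG}, $t/(\lambda n)\le C$. The maximum of a seminorm on the sphere is at most twice its maximum on the net, which proves the first claim. For the second, replace $x_i^T\Delta$ by $u_i/\sigma$.\hfill$\square$

\subsection{Proofs}
\noindent{\bf Proof of Proposition \ref{pSens}.} For (i), take $w=\pm e_l/\sqrt m$ for the lower bound and use $|w|_1\le1$ for the upper bound. Part (ii) follows from $|\Psi\Delta|_\infty\le|\Delta|_X\le|\Delta|_1$. For (iii), a $4s$-sparse $\Delta$ satisfies $|\Delta_{J^c}|_1\le3|\Delta_J|_1$ when $J$ indexes its $s$ largest coordinates in absolute value.\hfill$\square$\medskip

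\noindent{\bf Proof of Theorem \ref{tTransfer}.} Let $R=1/(2C_0\br)$, and let $T$ be the set of $2s$-sparse vectors that satisfy condition (a) of Lemma \ref{lCore}. Differences of elements of $T$ are $4s$-sparse and $4/\kappa_1\le R\sqrt m$, so that (b) holds. Thus, with probability at least $1-\gamma$, $\|W\Delta\|_{[m]}\le1/2$ on $T$.

On this event, let $\Delta$ be $2s$-sparse and set $t=\|\Psi\Delta\|_{[m]}$. If $t\le2C_0\br|\Delta|_X$, there is nothing to prove. Otherwise $\Delta/t\in T$, and
$$t\le\|\Psi_n\Delta\|_{[m]}+\|W\Delta\|_{[m]}\le|\Psi_n\Delta|_\infty+t/2.$$
This gives \eqref{transfer}.\hfill$\square$\medskip

\noindent{\bf Proof of Theorem \ref{tGen}.} Set $C_2=8(C_0+C_1)$. By \eqref{condm}, Theorem \ref{tTransfer} applies. We work on the intersection of its event with the first event of Lemma \ref{lN}. Let $b,b'\in\hS$, $\Delta=b'-b$ and $t=\|\Psi\Delta\|_{[m]}$. By \eqref{lip},
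$$|\Psi_n\Delta|_\infty\le r\,\hs(b)+r\,\hs(b')\le2r\,\hs(b)+C_1\br|\Delta|_X.$$
Moreover, $\br|\Delta|_X\le\br t/\kappa_X^{[m]}\le t/C_2$. Therefore \eqref{transfer} yields
$$t\le4r\,\hs(b)+2(C_0+C_1)\br|\Delta|_X\le4r\,\hs(b)+t/2.$$
Hence $t\le8r\,\hs(b)$, and we conclude from $\ell(\Delta)\le t/\kappa_\ell^{[m]}$.\hfill$\square$\medskip

\noindent{\bf Proof of Theorem \ref{tMain}.} Take $m=\lceil(C_2\br/\kappa_1)^2\rceil$. Then $C_2\br\le\sqrt m\,\kappa_1$ and $\sqrt m\le1+C_2\br/\kappa_1$. By \eqref{cond} and $\kappa_1\le\kappa_X$,
$$\frac{C_2\br\sqrt m}{\kappa_X}\le\frac{C_2\br}{\sqrt{\kappa_1\kappa_X}}+\frac{C_2^2\br^2}{\kappa_1\kappa_X}\le\frac12+\frac14.$$
With Proposition \ref{pSens}, this gives $C_2\br\le\kappa_X/\sqrt m\le\min(\kappa_X^{[m]},m^{-1/2})$. Thus \eqref{condm} holds, and \eqref{main} follows from Theorem \ref{tGen} and $\kappa_\ell^{[m]}\ge\kappa_\ell/\sqrt m$.

If in addition $\beta\in\hS$, then $\hS$ is non-empty, closed and bounded. The minimizer $\widehat\beta$ exists and $\hs(\widehat\beta)\le\hs(\beta)$. Taking $b=\widehat\beta$ and $b'=\beta$ gives \eqref{main2}.\hfill$\square$\medskip

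\noindent{\bf Proof of Theorem \ref{tLower}.} {\em Step 1: the law.} Let $q=\lfloor s/2\rfloor$, so that $s/3\le q\le s/2$. Let $\theta\in\R^K$ be a unit vector supported in $\{1,\dots,q\}$, and let $0<\epsilon\le\lambda\le1/4$. These parameters are chosen in Step 5. Let $\Psi$ be the $L\times K$ matrix whose first $K$ rows form $\lambda(I-\theta\theta^T)$, whose row $K+1$ is $\epsilon\theta^T$, and whose other rows are zero. Write $f=e_{K+1}\in\R^L$. Vectors of $\R^K$ are padded with zeros when they are used as vectors of $\R^L$.

Let $z\in\R^L$ and $(v_0,v^T)^T\in\R^{K+1}$ be jointly Gaussian and centered. Each has identity covariance, and their cross-covariance is an $L\times(K+1)$ matrix $M$. Set
$$y=\sigma v_0,\qquad x=\Psi^Tz+v/2.$$
The law $\xP_0$ of the theorem corresponds to $M=0$. Under it, $\E[ZX^T]=\Psi$ has full column rank, $\mathcal B_s=\{0\}$, and $|\cdot|_X\le|\cdot|_2$.

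{\em Step 2: the alternatives.} Choose $q$ disjoint blocks in $\{q+1,\dots,K\}$, each of size $K_0=\lfloor K/q\rfloor-1\ge K/s$. Let $\xi\in\{0,1\}^K$ have exactly one non-zero coordinate in each block and none elsewhere. For $0<\rho\le\ur$ with $q\rho^2<\lambda\epsilon$, let $\xP_\xi$ correspond to
$$M_\xi=2\rho\left[\ \xi\ \middle|\ -(f\xi^T+\xi\theta^T)\ \right].$$
For two such vectors, with $j=\xi^T\xi'$,
\begin{equation}\label{MM}
M_\xi M_{\xi'}^T=4\rho^2\left(2\xi\xi'^T+jff^T\right).
\end{equation}
In particular, the squared operator norm of $M_\xi$ is $8q\rho^2<1/2$, so that $\xP_\xi$ is a Gaussian law. Under $\xP_\xi$ we have $\E[ZY]=2\sigma\rho\xi$ and
$$\E[ZX^T](h\theta+t\xi)=(\epsilon h-\rho qt)f+(\lambda t-\rho h)\xi.$$
Hence the $s$-sparse vector $\beta_\xi=h\theta+t\xi$ belongs to $\mathcal B_s$ under $\xP_\xi$ when
\begin{equation}\label{ht}
h=\frac{2\sigma q\rho^2}{\lambda\epsilon-q\rho^2},\qquad t=\frac{2\sigma\rho\epsilon}{\lambda\epsilon-q\rho^2}.
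\end{equation}

{\em Step 3: the mixture is close to $\xP_0$.} Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. If $\Sigma$ and $\Sigma'$ have their eigenvalues in $(0,2)$, Gaussian integration gives
$$\int\frac{\phi_\Sigma\phi_{\Sigma'}}{\phi_I}=\det\left(I-(\Sigma-I)(\Sigma'-I)\right)^{-1/2}.$$
Apply this to the covariance matrices of $(z,v_0,v)$ under $\xP_\xi$ and $\xP_{\xi'}$. By \eqref{MM}, the right-hand side equals
$$\det(I-M_\xi M_{\xi'}^T)^{-1}=(1-8\rho^2j)^{-1}(1-4\rho^2j)^{-1}\le e^{24\rho^2j}.$$
We used $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$. If $\xi$ and $\xi'$ are independent and uniform, then $j$ is binomial with parameters $q$ and $1/K_0$. For $n$ observations, the $\chi^2$ divergence of the uniform mixture of the $\xP_\xi$ from $\xP_0$ thus satisfies
$$1+\chi^2\le\exp\left(\frac q{K_0}\left(e^{24n\rho^2}-1\right)\right)\le e^{\eta^2/2}\le1+\eta^2.$$
The total variation distance is therefore at most $\eta$.

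{\em Step 4: consequences for $\widehat C$.} Let $E_\rho$ be the event that $\widehat C$ contains at least one of the finitely many $\beta_\xi$. It has probability at least $1-\alpha$ under each $\xP_\xi$. By Step 3, $\xP_0(E_\rho)\ge1-\alpha-\eta$.

Suppose that $q\ur^2\ge\lambda\epsilon$. Take a sequence of values of $\rho$ with $q\rho^2\uparrow\lambda\epsilon$, so that $h\to\infty$. By Fatou's lemma, infinitely many of the events $E_\rho$ occur with $\xP_0$-probability at least $1-\alpha-\eta$. On that event $\widehat C$ is unbounded, and the bounds on its diameter are trivial.

Otherwise, take $\rho=\ur$. With $\xP_0$-probability at least $1-2\alpha-\eta$, the set $\widehat C$ contains both $0$ and some $\beta_\xi$. By \eqref{ht},
\begin{equation}\label{ht2}
h\ge\frac{2\sigma q\ur^2}{\lambda\epsilon},\qquad t\ge\frac{2\sigma\ur}\lambda.
\end{equation}

{\em Step 5: choice of the parameters.} For (i), take $\theta=e_1$, $\lambda=5sk_1$ and $\epsilon=5k_2$, so that $\lambda/s\le\epsilon\le\lambda/\sqrt s$. If $\Delta$ is $4s$-sparse and $|\Psi\Delta|_\infty\le1$, then
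$$|\Delta|_1\le\frac1\epsilon+\frac{4s}\lambda\le\frac1{k_1},\qquad|\Delta|_2^2\le\frac1{\epsilon^2}+\frac{4s}{\lambda^2}\le\frac1{k_2^2}.$$
This proves the bounds on the sensitivities. The conclusions follow from Step 4, since $\lambda\epsilon/q\le75k_1k_2$ and $|\beta_\xi|_2\ge h$.

For (ii), take $\theta=q^{-1/2}(e_1+\dots+e_q)$, $\lambda=2\mu$ and $\epsilon=\lambda/\sqrt q$. Let $\overline\Delta$ be the mean of $\Delta_1,\dots,\Delta_q$. The entries of $\Psi\Delta$ include $\lambda\overline\Delta$, $\lambda(\Delta_k-\overline\Delta)$ for $k\le q$, and $\lambda\Delta_k$ for $k>q$. Hence $|\Psi\Delta|_\infty\ge\mu|\Delta|_\infty$ for every $\Delta$. The condition $q\ur^2\ge\lambda\epsilon$ reads $q^{3/2}\ur^2\ge4\mu^2$, and it holds if $s^{3/2}\ur^2\ge21\mu^2$. When it fails, \eqref{ht2} gives
$$|\beta_\xi|_p\ge q^{1/p}\max\left(t,\frac h{\sqrt q}\right)\ge\frac{s^{1/p}}3\,\frac{\sigma\ur}\mu\max\left(1,\frac{s\ur}{6\mu}\right).$$
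We conclude with $\max(1,x/6)\ge(1+x)/7$.\hfill$\square$\medskip

\noindent{\bf Proof of Theorem \ref{tAlg} (i).} Let $S(\tau)$ be the set of $s$-sparse $b$ such that $|\hg(b)|_\infty\le r\,\hs(b)+\tau$. Then $\hS\subseteq S(0)$. Splitting a support into $\lceil s/m\rceil$ parts and using the convexity of $N$ shows that $N(\delta)\le\Gamma|\delta|_\infty$ for every $s$-sparse $\delta$.

Let $b\in S(\tau)\cap Q$. If $b_k=0$, then $|a_k|\le\rho$ and $\overline a_k=0$. Thus $\overline a$ and $b-\overline a$ are $s$-sparse. Also $|b-\overline a|_\infty\le2\rho$. By \eqref{lip}, $b\in P(Q)$, and so $Q$ is active.

For $1<p\le2$, the function $\frac12|\cdot|_p^2$ is $(p-1)$-strongly convex with respect to $|\cdot|_p$ (Ball, Carlen and Lieb (1994)). Moreover $|\cdot|_1\le e|\cdot|_{p_0}$. If $P'$ is a non-empty child of $P$ in the recursion, the optimality of $b^P$ therefore gives
\begin{equation}\label{pot}
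|b^{P'}-\overline a|_{p_0}^2\ge|b^P-\overline a|_{p_0}^2+\frac{|b^{P'}-b^P|_1^2}{e^2\log K}.
\end{equation}
This is the usual potential argument of mirror descent. The left-hand side is at most $(2s\rho)^2$ and $|b^{P'}-b^P|_1\ge\rho/2$, so the recursion terminates. A point of $P$ outside the cube output at $P$ lies in a child of $P$. Hence the output cubes cover $P(Q)$. By induction, at each round the active cubes cover $S(\tau)\cap[-B,B]^K$.

It remains to show that $S(0)\subseteq[-B,B]^K$ if the first stage stops. Suppose that $b\in S(0)$ and $t=B/|b|_\infty<1$. We have $\hg(tb)=t\,\hg(b)+(1-t)\hg(0)$ and, by the triangle inequality, $t\,\hs(b)\le\hs(tb)+\hs(0)$. Thus $tb\in S(\tau_0)$. This point lies on the boundary of $[-B,B]^K$ and always belongs to an active cube. The first stage then cannot stop.\hfill$\square$\medskip

\noindent{\bf Proof of Theorem \ref{tAlg} (ii).} By \eqref{bern}, $\max_{l,k}|W_{lk}|\le C_4\br$ with probability at least $1-\gamma$. Set $C_3=\max(36C_0,128C_1,17C_4)$ and $\omega=\br\sqrt{ms}/\mu$. We have
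$$\omega\le\left(s^{3/2}\br^2/\mu^2\right)^{1/2}+C_3s^{3/2}\br^2/\mu^2.$$
By choosing the constant $C$ of the statement, we can therefore make $\omega$ smaller than any given constant, and ensure that $m\le s$ and $m\br^2\le1$.

{\em Step 1: approximately sparse vectors.} Let $d(\Delta)$ be the $\ell_1$ distance from $\Delta$ to the $2s$-sparse vectors. Let $R=1/(2C_0\br)$, and let $T$ be the set of vectors that satisfy condition (a) of Lemma \ref{lCore} and $d(\Delta)\le s/\mu$. A difference $\delta$ of two elements of $T$ satisfies $|\delta|_1\le4s|\delta|_\infty+2s/\mu$. Suppose that $|\Psi\delta|_\infty\le4$. If $|\delta|_1\le8s|\delta|_\infty$, then $|\delta|_\infty\le4/\mu$ and $|\delta|_1\le18s/\mu$. Otherwise $|\delta|_1\le4s/\mu$. Since $18s/\mu\le R\sqrt m$, condition (b) holds.

Rescaling as in the proof of Theorem \ref{tTransfer}, we find that, with probability at least $1-\gamma$, for all $\Delta\in\R^K$,
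$$\|\Psi\Delta\|_{[m]}\le\max\left(2|\Psi_n\Delta|_\infty,\ 2C_0\br|\Delta|_2,\ \mu\,d(\Delta)/s\right).$$
Now $|\Delta|_1\le2s|\Delta|_\infty+d(\Delta)$. Hence either $|\Delta|_\infty\le d(\Delta)/(6s)$, or Assumption \ref{aMu} gives $\mu|\Delta|_\infty\le\sqrt m\|\Psi\Delta\|_{[m]}$. In both cases,
\begin{equation}\label{approx}
\mu|\Delta|_\infty\le\sqrt m\max\left(2|\Psi_n\Delta|_\infty,\ 2C_0\br|\Delta|_2,\ \mu\,d(\Delta)/s\right).
\end{equation}
From now on we assume \eqref{approx}, the bound on the entries of $W$, and the first event of Lemma \ref{lN}. In particular $\Gamma\le2C_1s/\sqrt m$, so that $2r\Gamma\le\mu/32$.

{\em Step 2: location of the active cubes.} Let $b^0$ be $s$-sparse. Let $Q$ be an active cube whose radius satisfies
\begin{equation}\label{radius}
\mu\rho\ge32\left(|\hg(b^0)|_\infty+r\,\hs(b^0)+\tau\right).
\end{equation}
Set $D=|\overline a-b^0|_\infty$. The vector $\overline a-b^0$ is $2s$-sparse, so \eqref{lip} and Lemma \ref{lN} give
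\begin{equation}\label{level}
\Lambda(Q)+|\hg(b^0)|_\infty\le\mu\rho/16+C_1\br\sqrt{2s}\,D.
\end{equation}
Take $b\in P(Q)$ and $\Delta=b-b^0$. Then $|\Psi_n\Delta|_\infty$ is at most the left-hand side of \eqref{level}. Furthermore, $d(\Delta)\le2s\rho$ and $|\Delta|_2\le\sqrt{2s}\,D+2\sqrt s\,\rho$. By \eqref{approx},
$$D-2\rho\le|\Delta|_\infty\le2\sqrt m\,\rho+C\omega(D+\rho).$$
For $C\omega\le1/2$ this yields $D\le9\sqrt m\,\rho$. The last term of \eqref{level} is then at most $C\omega\mu\rho$. For $\omega$ small enough, we conclude that
\begin{equation}\label{loc}
\Lambda(Q)\le\mu\rho/8,\qquad\max_{b\in Q}|b-b^0|_\infty\le11\sqrt m\,\rho.
\end{equation}

{\em Step 3: cost of a refinement.} Let $Q$ be as in Step 2, let $P'$ be a non-empty child of $P$ in its recursion, and set $\delta=b^{P'}-b^P$. Then $|\delta|_\infty\ge\rho/2$ and $|\delta|_1\le4s\rho\le8s|\delta|_\infty$. By Assumption \ref{aMu} and \eqref{loc},
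$$\mu\rho/2\le|\Psi\delta|_\infty\le2\Lambda(Q)+C_4\br|\delta|_1\le\mu\rho/4+C_4\br|\delta|_1.$$
Thus $|\delta|_1\ge\mu\rho/(4C_4\br)$. By \eqref{pot}, non-empty polytopes occur at depth at most $C(s\br/\mu)^2\log K\le Cm\log K$. The refinement therefore takes at most $\exp(Cm\log^2K)$ steps and outputs at most that many cubes.

If $m=1$, then $\mu\ge17C_4s\br$, and the lower bound on $|\delta|_1$ contradicts $|\delta|_1\le4s\rho$. In this case all the children are empty. The refinement takes $2K+1$ steps and outputs one cube.

{\em Step 4: number of rounds.} For the first stage take $b^0=0$. Condition \eqref{radius} reads $\rho\ge64rB/\mu$. For $\omega$ small enough, it holds for all $\rho\ge B/(22\sqrt m)$. By \eqref{loc}, the stage has stopped by the first round at which $\rho<B/(11\sqrt m)$. This takes at most $CH$ rounds.

For the second stage take $b^0=\beta$. Condition \eqref{radius} holds for all $\rho\ge\rho_*=64r\,\hs(\beta)/\mu$. If $B<2\rho_*$, the initial cube is already small enough. Otherwise, consider the round at which $\rho\in[\rho_*,2\rho_*)$. By \eqref{loc}, the reported box has sides at most $44\sqrt m\,\rho_*$, and $\sqrt m\le1+C_3s\br/\mu$. Since $|\hg(0)|_\infty\le\hs(0)$, we have $B\le2\hs(0)/r$. The number of rounds is thus at most $\log_2(B/\rho_*)\le CH$.

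Finally, computing $\Gamma$ takes at most $(2K+1)^m$ steps. Together with Step 3, this gives both bounds on the total number of steps.\hfill$\square$\medskip

\noindent{\bf Proof of Proposition \ref{pHard}.} Given observations $g_1,\dots,g_n$, draw independent $a_i\sim\mathcal N(0,I)$ and $y_i\sim\mathcal N(0,1)$. Set
$$z_i=\sqrt{\tfrac{1+\mu}2}\,a_i+\sqrt{\tfrac{1-\mu}2}\,g_i,\qquad x_i=\sqrt{\tfrac{1+\mu}2}\,a_i-\sqrt{\tfrac{1-\mu}2}\,g_i.$$
Apply the procedure to these data, and reject if the box is unbounded. Under the null hypothesis the data have law $\xP_\mu$. Under an alternative they have a Gaussian law with $\E[ZY]=0$ and $\Psi=\mu(I-\vartheta\vartheta^T)$. For every integer $h$, the vector $h\vartheta$ then belongs to $\mathcal B_s$, and so it lies in the box with probability at least $1-\alpha$. By Fatou's lemma, the box is unbounded with at least that probability.\hfill$\square$

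\end{document}
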